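# Dimension-free computable error bounds for the misclassification probability of the quadratic discriminant function with a common covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected probability of misclassification (EPMC) of the quadratic discriminant function $Q$ for two $p$-variate normal populations with a common covariance matrix. The sample sizes are $N_1,N_2$, with $N=N_1+N_2\ge5$ and $p\le N-2$. We approximate the EPMC by one value of a Student $t$ distribution function and give an error bound free of $p$ and of the Mahalanobis distance. If $1/4\le N_1/N_2\le4$, the bound is $C_0/(N-1)$ with $C_0=0.158\ldots$, and $C_0$ is best possible for this approximation. For the same designs, with $N$ large and $m=N-p-2\ge4$, the worst-case error of the normal approximation of Fujikoshi (2020) has exact order $m^{-1}+(Np)^{-1/2}$. For $Q$ and for the linear discriminant function, explicit corrections make the error exponentially small in $\min(N_1,N_2)$, uniformly in $p\le N-2$ and in the distance.

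2020 *Mathematics Subject Classification.* Primary 62H30; Secondary 62E17.

*Key words and phrases.* Error bounds, Expected probability of misclassification, High dimension, Quadratic discriminant function, Student distribution.

## 1. Introduction

A vector $\mathbf x$ is to be assigned to one of two populations $\Pi_i:N_p(\boldsymbol\mu_i,\Sigma)$, $i=1,2$, at Mahalanobis distance $\Delta>0$. The parameters are estimated from samples of sizes $N_1$ and $N_2$. The two standard rules use the sign of the linear discriminant function $W$ or of the quadratic discriminant function $Q$. Their expected probabilities of misclassification (EPMC) are complicated, so approximations with guaranteed accuracy are needed. Put $N=N_1+N_2$, $m=N-p-2$ and $h=N_1^{-1}+N_2^{-1}$.

High-dimensional approximations for a class $T_g$ containing both rules were obtained by Fujikoshi and Seo [5]. They were refined by Matsumoto [7], and Yamada, Sakurai and Fujikoshi [11] gave expansions for both rules with remainders $O(N^{-2})$. Bodnar et al. [1] derived stochastic representations for $W$. Computable error bounds are due to Fujikoshi [3] for $W$, where bounds for expansions are also discussed, and to Fujikoshi [4] for $Q$. See also the monograph [6].

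The closest result to ours is Theorem 3 of [4], which bounds the error of a normal approximation $\Phi(y_0)$ by a quantity $B_0$. That bound requires $m>7$, depends on the unknown $\Delta$, and always exceeds $4/m$. We improve it in three ways.

1. For all $m\ge0$ we enclose the EPMC of $Q$ in an interval around a Student $t$ probability. The interval is shorter than $B_0$ whenever $B_0$ is defined. For $N\ge5$ the error is at most $\max\{0.159/(N-1),\,0.0223h\}$ (Theorem 4 and Corollary 1).
2. For $1/4\le N_1/N_2\le4$ and $m\ge4$, the error of $\Phi(y_0)$ itself is at most $0.65/(m-3)+0.25/\sqrt{Np}$. For large $N$, this is the true order of its supremum over $\Delta$ (Theorem 5). Thus $\Phi(y_0)$ admits no uniform bound of order $N^{-1}$.
3. For $m\ge0$ and $h\le1/(2e)$, a corrected $t$ approximation for $Q$ has error at most $\exp\{1-1/(2eh)\}$. There is a corresponding bound for $T_g$, in particular for $W$ (Theorem 7).

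Section 2 fixes the notation and states two known bounds. Section 3 gives a mixture representation for $T_g$, in which the sample covariance matrix can be integrated out exactly once the normal kernel is replaced by a Student kernel. Section 4 treats $Q$, including the case of known $\Sigma$ and numerical values. Section 5 gives the corrections.

## 2. Preliminaries

**2.1. Discriminant functions.** Let $\bar{\mathbf x}_1,\bar{\mathbf x}_2$ be the sample means and $\mathbf S$ the pooled sample covariance matrix. Write
$$n=N-2,\qquad \nu=N-1,\qquad a_i=1+N_i^{-1},\qquad H=a_1a_2-1 .$$
Then $4/N\le h\le H\le3$. Unless $\Sigma$ is known, we assume $1\le p\le n$, so that $m=n-p\ge0$.

With $q_i=(\mathbf x-\bar{\mathbf x}_i)'\mathbf S^{-1}(\mathbf x-\bar{\mathbf x}_i)$ and $g>0$, define
$$T_g=\tfrac12(q_2-gq_1),\qquad W=T_1,\qquad Q=\tfrac12(q_2/a_2-q_1/a_1)=T_{a_2/a_1}/a_2 .$$
We study $e_g=\Pr(T_g<0\mid\mathbf x\in\Pi_1)$, written $e_Q$ when $g=a_2/a_1$. The other EPMC is obtained by interchanging $N_1,N_2$ and replacing $g$ by $1/g$. Set
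$$b^2=a_2+ga_1-2\sqrt g,\qquad \tau=\Delta/b,\qquad D=p+\tau^2,$$
$$\varepsilon=\frac{\sqrt g\,a_1-1}{\sqrt H},\qquad \kappa=\varepsilon\tau,\qquad c=\frac{a_2-ga_1}{2\sqrt{gH}} .$$
For $Q$ we have $c=0$, $0<\varepsilon<1$ and, since $\sqrt{a_1a_2}\le1+h/2$,
$$\frac h9\le\varepsilon^2=\frac{\sqrt{a_1a_2}-1}{\sqrt{a_1a_2}+1}\le\frac h4. \tag{1}$$
We call the design *balanced* if $1/4\le N_1/N_2\le4$. In that case $h\le25/(4N)$.

**2.2. Known error bounds.** Let $\phi=\Phi'$ and $\phi_1=\phi(1)=0.24197\ldots$. Let $F_f$ be the Student distribution function with $f$ degrees of freedom, and let $\|\cdot\|$ be the supremum norm. In our notation, Lemma 1 and Theorem 3 of [4] read as follows.

**Theorem 1** (Fujikoshi [4]). *If $m>7$, then $|e_Q-\Phi(y_0)|\le B_0$, where*
$$y_0=-\kappa\tau\Big\{\frac{m(m-3)}{(m-1)(n-1)D}\Big\}^{1/2},\qquad B_0=\frac{\phi_1}2r_U+\frac12r_V+\frac{\sqrt{r_Ur_V}}{2\sqrt{2\pi}},$$
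$$r_U=\frac{\kappa^2}D\Big\{1+\frac{2m\tau^2}{(n-1)(m-1)}\Big\},$$
$$r_V=\frac{(n-3)m(m-1)(m-3)}{(n-1)(m-2)(m-5)(m-7)}\Big\{1+\frac{2(p+2\tau^2)}{D^2}\Big\}-1 .$$

Since $(n-3)m\ge(n-1)(m-2)$, we have $r_V\ge(1+8/m)(1+2/D)-1$. Therefore
$$B_0\ge\frac{\phi_1\kappa^2}{2D}+\frac4m+\frac1D. \tag{2}$$

**Theorem 2** (Pinelis [8]). *For $f\ge4$,*
$$d_f:=\|F_f-\Phi\|<\frac{C_0}f,\qquad C_0=\frac14\Big(\frac{7+5\sqrt2}{\pi e^{1+\sqrt2}}\Big)^{1/2}=0.158\ldots$$
*Moreover, $f\{F_f(-x_*)-\Phi(-x_*)\}\to C_0$ as $f\to\infty$, where $x_*=(1+\sqrt2)^{1/2}$.*

We also use two elementary facts. The function $s\mapsto\Phi(-\sqrt s)$ is convex, and $F_f(-x)=E\,\Phi(-x\sqrt{\chi_f^2/f})$. Hence
$$F_f(-x)\ge\Phi(-x)\qquad(x\ge0). \tag{3}$$
Also $\|\Phi''\|=\sup_x x\phi(x)=\phi_1$, so that
$$0\le\Phi(-x)-\Phi(-x')\le\tfrac12\phi_1\log(x'^2/x^2)\qquad(0<x\le x'). \tag{4}$$

## 3. A mixture representation for a general discriminant function

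Take independent variables
$$w_1\sim N(\tau,1),\qquad w_2\sim\chi_{p-1},\qquad \xi_1\sim\chi_{m+2},\qquad \xi_2,\dots,\xi_p\sim N(0,1),$$
with $w_2=\xi_2=0$ if $p=1$. Put $\mathbf w=(w_1,w_2)'$, $\boldsymbol\xi=(\xi_1,\dots,\xi_p)'$ and
$$\mathbf u=\frac{\mathbf w}{|\mathbf w|},\qquad \mathbf v=\frac{(\xi_1,\xi_2)'}{|\boldsymbol\xi|},\qquad \boldsymbol\zeta=\kappa\mathbf u+c|\mathbf w|(1,0)'. \tag{5}$$
Note that $|\mathbf v|\le1$. For $\boldsymbol\gamma\in\mathbb R^2$ and $s>0$ define
$$\Psi(\boldsymbol\gamma,s)=F_{m+2}\Big(-\gamma_1\sqrt{\frac{m+2}{\nu/s+\gamma_2^2}}\Big).$$

**Theorem 3.** *For every $g>0$,*
$$e_g=E\,\Phi(-\boldsymbol\zeta'\mathbf v). \tag{6}$$
*For every $s>0$ and $\boldsymbol\gamma\in\mathbb R^2$, with $\gamma_2=0$ if $p=1$,*
$$E\,F_\nu(-\sqrt s\,\boldsymbol\gamma'\mathbf v)=\Psi(\boldsymbol\gamma,s). \tag{7}$$

The factorization of $T_g$ used below is taken from [4]. The distribution of an inverse Wishart matrix times a vector is well known; compare [1, Theorem 1].

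*Proof.* By affine invariance, assume $\Sigma=\mathbf I_p$ and $\boldsymbol\mu_1-\boldsymbol\mu_2=\Delta\mathbf e_1$. Let $\mathbf A=n\mathbf S\sim W_p(n,\mathbf I_p)$ and
$$\mathbf d_\pm=(\mathbf x-\bar{\mathbf x}_2)\pm\sqrt g(\mathbf x-\bar{\mathbf x}_1).$$
Then $T_g=\frac n2\mathbf d_-'\mathbf A^{-1}\mathbf d_+$. Both vectors have mean $\Delta\mathbf e_1$. Their covariance matrices are $(a_2+ga_1\pm2\sqrt g)\mathbf I_p$, and their cross-covariance matrix is $(a_2-ga_1)\mathbf I_p$. Regressing $\mathbf d_+$ on $\mathbf t=\mathbf d_-/b$ leaves the residual variance $4gH/b^2$ and gives
$$T_g=n\sqrt{gH}\;\mathbf t'\mathbf A^{-1}(\mathbf z+\kappa\mathbf e_1+c\mathbf t), \tag{8}$$
where $\mathbf t\sim N_p(\tau\mathbf e_1,\mathbf I_p)$, $\mathbf z\sim N_p(\mathbf 0,\mathbf I_p)$ and $\mathbf A$ are independent. For $p=1$ this proves (6).

Let $p\ge2$, and take $w_1=t_1$ and $w_2=|(t_2,\dots,t_p)|$. Choose an orthogonal matrix $\mathbf O$, depending only on $\mathbf t$, such that
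$$\mathbf O'\mathbf t=|\mathbf w|\mathbf e_1,\qquad \mathbf O'\mathbf e_1=u_1\mathbf e_1+u_2\mathbf e_2 .$$
Then $\mathbf C=\mathbf O'\mathbf A\mathbf O\sim W_p(n,\mathbf I_p)$ is independent of $\mathbf t$.

The vector $\mathbf C^{-1}\mathbf e_1$ is a positive multiple of $(1,-\mathbf C_{12}\mathbf C_{22}^{-1})'$. Given $\mathbf C_{22}$, the vector $\mathbf C_{22}^{-1}\mathbf C_{21}$ is $N_{p-1}(\mathbf 0,\mathbf C_{22}^{-1})$. Unconditionally it is spherically symmetric, and by Hotelling's theorem its squared length is a ratio $\chi^2_{p-1}/\chi^2_{m+2}$ of independent variables. So the direction of $\mathbf C^{-1}\mathbf e_1$ is distributed as $\boldsymbol\xi/|\boldsymbol\xi|$. Integrating out $\mathbf z$ in (8) gives (6).

Finally, $|\boldsymbol\xi|^2\sim\chi^2_\nu$ is independent of $\mathbf v$, since $(m+2)+(p-1)=\nu$. With an independent $Z\sim N(0,1)$, the left side of (7) is therefore
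$$E\,\Phi\big(-\sqrt{s/\nu}\,|\boldsymbol\xi|\,\boldsymbol\gamma'\mathbf v\big)=\Pr\big(\sqrt{\nu/s}\,Z+\gamma_2\xi_2<-\gamma_1\xi_1\big)=\Psi(\boldsymbol\gamma,s).\qquad\square$$

We next evaluate the moments of $\boldsymbol\zeta$. Let $K$ be a Poisson variable with mean $\tau^2/2$. Write $(x)_y=\Gamma(x+y)/\Gamma(x)$, with $(0)_0=1$ and $(0)_y=0$ for $y>0$.

**Lemma 1.** *For $i\in\{0,1\}$ and integers $j,l\ge0$,*
$$E\big[u_1^iu_2^j|\mathbf w|^l\big]=2^{(l-i)/2}\tau^i\Big(\frac{p-1}2\Big)_{j/2}E\,\frac{\Gamma(K+(p+l+i)/2)}{\Gamma(K+i+(p+j)/2)} .$$

*Proof.* The likelihood ratio of $\mathbf w$ with respect to $\tau=0$ is $e^{-\tau^2/2}\sum_r(\tau|\mathbf w|u_1)^r/r!$. When $\tau=0$, the variables $|\mathbf w|$ and $\mathbf u$ are independent, and
$$E|\mathbf w|^r=2^{r/2}(p/2)_{r/2},\qquad E[u_1^{2q}u_2^j]=\frac{(1/2)_q\,((p-1)/2)_{j/2}}{(p/2)_{q+j/2}} .$$
By symmetry only the terms $r=2q+i$ contribute. Now use $(2q+i)!=2^{2q+i}q!\,(1/2)_{q+i}$. $\square$

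Since $u_1^2=1-u_2^2$, every moment of $\boldsymbol\zeta$ is a finite combination of confluent hypergeometric functions. Define
$$J_r=E\frac1{r+2K}=\int_0^1x^{r-1}e^{-\tau^2(1-x^2)/2}dx .$$
For $\theta=E(u_1)$ and $\sigma^2=\operatorname{Var}(u_1)$, Lemma 1 and the beta integral give
$$\theta=\tau\sqrt{\frac2\pi}\int_0^1(1-x^2)^{(p-1)/2}e^{-\tau^2x^2/2}dx=\frac{\tau\,\Gamma(\frac{p+1}2)}{\sqrt2\,\Gamma(\frac p2+1)}\,{}_1F_1\Big(\frac12;\frac p2+1;-\frac{\tau^2}2\Big), \tag{9}$$
$$\theta^2+\sigma^2=1-(p-1)J_p. \tag{10}$$

**Lemma 2.** *Let $X=p+2K$.*

(i) $\tau^2/(D+1)\le\tau^2J_{p+1}\le\theta^2\le(\tau^2+1)/D$.

(ii) $\sigma^2\le(p-1)E[\{X(X-1)\}^{-1}]$ *if $p\ge2$, and* $\sigma^2\le e^{-\tau^2/2}$ *if $p=1$.*

(iii) $\tau^2\sigma^2\le2/e$ *and* $(D-2)\sigma^2\le1$.

*Proof.* (i) The outer inequalities follow from Jensen's inequality and (10). For the middle one, we compare a square with a disc, as in Pólya's treatment of the normal integral [9]. Write the square of the integral in (9) as an integral over $[0,1]^2$. Restrict it to $x^2+y^2\le1$ and use $(1-x^2)(1-y^2)\ge1-x^2-y^2$. Polar coordinates give
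$$\theta^2\ge\tau^2\int_0^1(1-r^2)^{(p-1)/2}e^{-\tau^2r^2/2}r\,dr=\tau^2J_{p+1}.$$

(ii) For $p\ge2$, integration by parts gives $\tau^2J_{p+1}=1-(p-1)J_{p-1}$. By (i) and (10), $\sigma^2\le(p-1)(J_{p-1}-J_p)$, which is the assertion. For $p=1$, use $\tau^2J_2=1-e^{-\tau^2/2}$.

(iii) The case $p=1$ is immediate from (ii). For $p\ge2$,
$$\sigma^2\le\int_0^1(p-1)x^{p-2}(1-x)e^{-\tau^2(1-x^2)/2}dx\le\sup_{y\ge0}ye^{-\tau^2y/2}=\frac2{e\tau^2}.$$
The Poisson identity $\tau^2Ef(K)=E[2Kf(K-1)]$ and (ii) give
$$(D-2)\sigma^2\le E\Big[\frac{(p-1)(p-2)}{X(X-1)}+\frac{2K(p-1)}{(X-2)(X-3)}\Big],$$
where the second fraction is read as $0$ for $K=0$. The bracket equals $(p-2)/p$ for $K=0$. For $K\ge1$ it is at most $(p-1)/(X-3)\le1$. $\square$

## 4. Approximations for the EPMC of $Q$ and error bounds

In this section $g=a_2/a_1$. By (6), $e_Q=E\,\Phi(-\kappa R)$ with $R=\mathbf u'\mathbf v$.

**4.1. The Student $t$ approximation.** With $\theta$ given by (9), define
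$$P=F_{m+2}(y_1),\qquad y_1=-\kappa\theta\Big\{\frac{m+2}{\nu+\kappa^2(1-\theta^2)}\Big\}^{1/2}. \tag{11}$$

**Theorem 4.** *For all $N_1,N_2\ge1$, $1\le p\le N-2$ and $\Delta>0$,*
$$-d_\nu\le e_Q-P\le\beta,\qquad\text{where}\quad \beta=\frac{\phi_1}2\,\frac{m+1}{\nu}\,\kappa^2\sigma^2\le0.0223\,h .$$
*If $m>7$, then $d_\nu+\beta<B_0$.*

*Proof.* Put $\tilde e=E\,F_\nu(-\kappa R)$. We show that
$$0\le\tilde e-e_Q\le d_\nu,\qquad 0\le\tilde e-P\le\beta. \tag{12}$$

*Step 1.* We have $\tilde e-e_Q=E\,\delta(\kappa R)$, where $\delta(x)=F_\nu(-x)-\Phi(-x)$. This is at most $d_\nu$. The function $\delta$ is odd, and it is nonnegative for $x\ge0$ by (3).

By rotation invariance of $(\xi_2,\dots,\xi_p)$, the variable $R$ is distributed as $\boldsymbol\xi'\mathbf t/(|\boldsymbol\xi||\mathbf t|)$, with $\mathbf t\sim N_p(\tau\mathbf e_1,\mathbf I_p)$ independent of $\boldsymbol\xi$. Fix $\boldsymbol\xi$, and reflect a point $\mathbf t$ with $\boldsymbol\xi'\mathbf t>0$ in the hyperplane $\boldsymbol\xi^\perp$. The reflection preserves $|\mathbf t|$ and changes the sign of $\boldsymbol\xi'\mathbf t$. It lowers $t_1$, because $\xi_1>0$, and so it lowers the density of $\mathbf t$. Hence $E\,\delta(\kappa R)\ge0$.

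*Step 2.* Let $\rho=\kappa/\sqrt{\nu+\kappa^2}$ and $G(z)=F_{m+2}\big(z\sqrt{(m+2)/(1-z^2)}\big)$ for $|z|<1$. Then
$$G'(z)=c_m(1-z^2)^{m/2},\qquad c_m=\frac{\Gamma(\frac{m+3}2)}{\sqrt\pi\,\Gamma(\frac{m+2}2)}\le\sqrt{\frac{m+2}{2\pi}} .$$
Put $f(x)=G(-\rho x)-\frac12$ for $|x|\le1$. By (7) and $u_2^2=1-u_1^2$,
$$\tilde e-P=Ef(u_1)-f(\theta).$$
With $z=\rho x$ we have $f''(x)=\rho^2c_mmz(1-z^2)^{m/2-1}$. Also $\rho^2=\kappa^2(1-\rho^2)/\nu\le\kappa^2(1-z^2)/\nu$. Thus
$$|f''(x)|\le\frac{\kappa^2}\nu c_m\,m|z|e^{-mz^2/2}\le\frac{\kappa^2}\nu c_m\sqrt{\frac me}\le\phi_1\kappa^2\,\frac{m+1}\nu .$$
Taylor's formula at $\theta$ gives $\tilde e-P\le\beta$.

For the lower bound, note that $f$ is odd and is convex on $[0,1]$. Since $\tau>0$, the set function $B\mapsto\Pr(u_1\in B)-\Pr(-u_1\in B)$ is a nonnegative measure on $(0,1]$ of mass at most one. Complete it to a probability measure by an atom at $0$. Every odd function has the same expectation under this measure as under the law of $u_1$. Jensen's inequality therefore gives $Ef(u_1)\ge f(\theta)$. This proves (12), and hence the enclosure.

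*Step 3.* By Lemma 2(iii) and (1), $\beta\le\phi_1\varepsilon^2/e\le\phi_1h/(4e)<0.0223h$. Lemma 2(iii) also gives
$$D\kappa^2\sigma^2\le\kappa^2+2\kappa^2\sigma^2\le\kappa^2+2,$$
so $\beta\le\phi_1\kappa^2/(2D)+\phi_1/D$. For $m>7$ we have $d_\nu<4/m$ by Theorem 2, and the last assertion follows from (2). $\square$

**Corollary 1.** *Let $N\ge5$. For all $1\le p\le N-2$ and $\Delta>0$,*
$$|e_Q-P|\le\max\Big\{\frac{C_0}{N-1},\ 0.0223\,h\Big\}.$$
*For balanced designs the right side is $C_0/(N-1)$. Along every sequence of balanced designs with $N\to\infty$,*
$$(N-1)\sup_{p\le N-2,\ \Delta>0}|e_Q-P|\longrightarrow C_0 .$$

*Proof.* The bound follows from Theorems 2 and 4. For balanced designs, $0.0223h<0.14/N$.

For the limit, take $p=1$ and choose $\Delta$ so that $\kappa=x_*$. Then $\tau^2\ge4/h\ge16N/25$, so Lemma 2 gives $\theta\to1$ and $N\beta\to0$. Here $R=u_1=\pm1$, and hence $\tilde e-e_Q=\theta\,\delta(x_*)$. Theorem 2 and (12) give $\nu(P-e_Q)\to C_0$. $\square$

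**4.2. The normal approximation.** The number $y_0$ of Theorem 1 is well defined for $m\ge4$. Let
$$\mathcal E=\sup_{\Delta>0}|e_Q-\Phi(y_0)| .$$

**Theorem 5.** *For balanced designs with $m\ge4$,*
$$\mathcal E\le B_\Phi:=\frac{0.65}{m-3}+0.1\sqrt{\frac hp}\le\frac{0.65}{m-3}+\frac{0.25}{\sqrt{Np}} . \tag{13}$$
*There are absolute constants $c_0>0$ and $N_0$ such that, if also $N\ge N_0$,*
$$\mathcal E\ge c_0\Big(\frac1m+\frac1{\sqrt{Np}}\Big). \tag{14}$$

*Proof. Upper bound.* Put
$$y_2=-\kappa\theta\sqrt{\frac{m+2}\nu},\qquad y_3=-\kappa\tau\sqrt{\frac{m+2}{\nu D}} .$$
Lemma 2(i) gives $\tau^2(1-\theta^2)\le p+1\le\nu$, so $1\le y_2^2/y_1^2\le1+\varepsilon^2$. Since $n-1\ge m$,
$$1\le\frac{y_3^2}{y_0^2}=\frac{(m+2)(m-1)(n-1)}{m(m-3)(n+1)}\le1+\frac4{m-3}.$$
Theorems 2 and 4, together with (1), (3) and (4), now give
$$-\frac{C_0}\nu\le e_Q-P\le0.0223h,\qquad 0\le P-\Phi(y_1)\le\frac{C_0}{m+2},$$
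$$0\le\Phi(y_1)-\Phi(y_2)\le\frac{\phi_1h}8,\qquad -\frac{2\phi_1}{m-3}\le\Phi(y_3)-\Phi(y_0)\le0 .$$
Add these and use $h\le25/(4N)$. With $I=\Phi(y_2)-\Phi(y_3)$, we obtain
$$|e_Q-\Phi(y_0)-I|\le0.65/(m-3). \tag{15}$$
Lemma 2(i) implies $\tau|\theta-\tau/\sqrt D|\le1/(2\sqrt D)$. Hence $|I|\le\phi(0)\varepsilon/(2\sqrt p)\le0.1\sqrt{h/p}$, and (13) follows.

*A lower bound of order $1/m$.* Independence of $\mathbf v$ and $|\boldsymbol\xi|$ gives $Ev_1/E(v_1^{-1})=(m+1)/n$ and $Ev_1^2=(m+2)/\nu$. By Jensen's inequality,
$$\frac{m+1}n\le(Ev_1)^2\le\frac{m+2}\nu .$$
Furthermore,
$$ER=\theta\,Ev_1,\qquad (n+1)ER^2=(m+1)(\theta^2+\sigma^2)+1 .$$

By continuity we can choose $\Delta$ so that $\kappa ER=1$. Then $\kappa\ge1$, and so $\tau^2\ge4/h\ge16N/25$. Taylor's formula and the convexity of $\Phi(-\sqrt s)$ give, respectively,
$$e_Q\le\Phi(-1)+\tfrac12\phi_1\kappa^2\operatorname{Var}(R),\qquad \Phi(y_0)\ge\Phi(-1)+\tfrac12\phi_1(1-y_0^2).$$
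We have $y_0^2\le\kappa^2\psi$, where $\psi=(m-2)\tau^2/\{(n-1)D\}$. Thus
$$\Phi(y_0)-e_Q\ge\tfrac12\phi_1\kappa^2\Theta,\qquad \Theta=2(ER)^2-ER^2-\psi. \tag{16}$$
By Lemma 2(i), $\theta^2\ge\tau^2/D-\tau^2/D^2$. In particular, $ER^2\ge(m+1)\theta^2/n\ge\psi-1/D$. It follows that
$$\begin{aligned}n\Theta&=2n(ER)^2-(n+1)ER^2-(n-1)\psi+(ER^2-\psi)\\&\ge\frac{3\tau^2}D-1-(m+1)\Big(\frac{\tau^2}{D^2}+\sigma^2\Big)-\frac1D .\end{aligned}$$

We claim that $\sigma^2\le(1+o(1))p/D^2$ as $\tau\to\infty$, uniformly in $p$. For $p=1$ this is clear from Lemma 2(ii). For $p\ge2$, fix $0<\omega<1$. On the event $2K\ge\omega\tau^2$ we have $X-1\ge\omega D-1$. Its complement has probability exponentially small in $\tau^2$, and there $D^2/\{X(X-1)\}\le2(1+\tau^2)^2$. Apply Lemma 2(ii) and then let $\omega\uparrow1$ to prove the claim.

Since $p+m+2=N\le25\tau^2/16$, we get, as $N\to\infty$ and uniformly in $p$,
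$$n\Theta\ge\frac{2\tau^2-(1+o(1))N}D\ge\Big(\frac7{16}-o(1)\Big)\frac{\tau^2}D .$$
Also $\kappa^2=(ER)^{-2}\ge\nu D/\{(m+2)(\tau^2+1)\}$ by Lemma 2(i). As $7\phi_1/32>0.05$, (16) yields
$$\mathcal E\ge0.05/(m+2)\qquad(N\ge N_0). \tag{17}$$

*A lower bound of order $(Np)^{-1/2}$.* If $p>N/2$, then $(Np)^{-1/2}\le\sqrt2/m$ and (17) suffices. Let $p\le N/2$, and choose $\Delta$ so that $\tau^2=9p$.

The variable $X$ has mean $D$, variance $2\tau^2$ and third central moment $4\tau^2$. So $E[(X-D)^2(X+1)]=2\tau^2(D+3)$, and the Cauchy–Schwarz inequality gives
$$J_{p+1}=\frac1{D+1}+\frac1{(D+1)^2}E\frac{(X-D)^2}{X+1}\ge\frac1{D+1}+\frac{2\tau^2}{(D+1)^2(D+3)} .$$
By Lemma 2(i),
$$\theta^2-\frac{\tau^2}D\ge\frac{\tau^2}{D+1}\Big\{\frac{2\tau^2}{(D+1)(D+3)}-\frac1D\Big\}\ge\frac9{11}\Big(\frac{18}{143}-\frac1{10}\Big)\frac1p>\frac{0.02}p .$$
Hence $\theta-\tau/\sqrt D\ge0.01/p$. By (1), $4p/N\le\kappa^2\le15$, and we also have $(m+2)/\nu\ge1/2$. Therefore $|I|\ge0.01\,\phi(4)/\sqrt{Np}$.

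On the other hand, (15) and (17) show that $|I|\le\mathcal E+0.65/(m-3)$ is at most an absolute multiple of $\mathcal E$. Together with (17), this proves (14). $\square$

For balanced designs, the worst-case error of $\Phi(y_0)$ is thus of order $N^{-1/2}$ when $p$ is fixed, and it does not tend to zero when $m$ is fixed. The error of $P$ is $O(N^{-1})$ in both cases.

**4.3. Known covariance matrix and numerical values.** Let $Q_0$ be $Q$ with $\mathbf S$ replaced by $\Sigma$, and let $e_{Q_0}$ be its EPMC.

**Theorem 6.** *For all $p,N_1,N_2\ge1$ and $\Delta>0$,*
$$0\le e_{Q_0}-\Phi(-\kappa\theta)\le\tfrac12\phi_1\kappa^2\sigma^2\le0.0223\,h .$$

*Proof.* Replacing $n\mathbf A^{-1}$ by $\mathbf I_p$ in (8) gives $e_{Q_0}=E\,\Phi(-\kappa u_1)$. The function $f(x)=\Phi(-\kappa x)-\frac12$ is odd, is convex on $[0,1]$, and satisfies $|f''|\le\phi_1\kappa^2$. Now argue as in Steps 2 and 3 of the proof of Theorem 4. $\square$

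Table 4.1 compares the bounds. The values of $B_0$, and of its analogue $\tilde B_0$ for $Q_0$, are quoted from [4] for $\Delta=1.68$. The new bounds are rounded upward and hold for every $\Delta$. In each row, $C_0/(N-1)$ is less than $B_0/50$.

**Table 4.1.** Error bounds for $Q$ and $Q_0$

| $p$ | $N_1$ | $N_2$ | $B_0$ | $B_\Phi$ | $C_0/(N-1)$ | $\tilde B_0$ | $0.0223h$ |
|---|---|---|---|---|---|---|---|
| 5 | 10 | 10 | 1.1430 | 0.0850 | 0.0084 | 0.1112 | 0.0045 |
| 5 | 30 | 10 | 0.2978 | 0.0380 | 0.0041 | 0.0855 | 0.0030 |
| 5 | 75 | 75 | 0.0581 | 0.0120 | 0.0011 | 0.0214 | 0.0006 |
| 10 | 10 | 10 | 7.4916 | 0.1442 | 0.0084 | 0.0812 | 0.0045 |
| 10 | 20 | 20 | 0.3143 | 0.0360 | 0.0041 | 0.0558 | 0.0023 |
| 30 | 30 | 30 | 0.2833 | 0.0308 | 0.0027 | 0.0272 | 0.0015 |
| 30 | 90 | 60 | 0.0616 | 0.0087 | 0.0011 | 0.0165 | 0.0007 |
| 30 | 100 | 100 | 0.0438 | 0.0066 | 0.0008 | 0.0130 | 0.0005 |

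## 5. Corrections with exponentially small error

We return to a general $g>0$. Expansions of normal scale mixtures such as $F_\nu$ around $\Phi$ are classical; see Shimizu [10]. To use (7) we need the reverse, an expansion of $\Phi$ around $F_\nu$.

Let $\alpha=\nu/2$. Let $L_j=L_j^{(\alpha-1)}$ be the Laguerre polynomials, defined by
$$\sum_jL_j(y)r^j=(1-r)^{-\alpha}e^{-yr/(1-r)} .$$
The numbers $l_j=L_j(\alpha)$ satisfy
$$\sum_jl_jr^j=\exp\Big\{-\alpha\sum_{i\ge2}\Big(1-\frac1i\Big)r^i\Big\},\qquad (j+1)l_{j+1}=2jl_j-(\alpha+j-1)l_{j-1}, \tag{18}$$
with $l_0=1$ and $l_1=0$. For an integer $k\ge1$ and a function $f(s)$, put
$$\mathcal L_kf=\sum_{j=0}^{2k-2}\frac{(-1)^jl_j}{(\alpha)_j}f^{(j)}(1),\qquad \Phi_k(x)=\mathcal L_k\big[s\mapsto F_\nu(x\sqrt s)\big].$$

**Lemma 3.** *If $1\le k\le(N+3)/4$, then*
$$\|\Phi_k-\Phi\|\le\tfrac14(2kh)^k,\qquad \|\Phi_k^{(2k)}\|\le\tfrac14\,8^k\|\Phi^{(2k)}\| .$$

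*Proof.* Put $q=k-1$, so that $2q\le\alpha$, and let $\ell(r)=\sum_{j\le2q}l_jr^j$. Let $Y$ have the gamma distribution with shape $\alpha$ and scale one. Then $F_\nu(x)=E\,\Phi(x\sqrt{Y/\alpha})$.

For $x\ge0$, Craig's formula [2] states that
$$\Phi(-x)=\frac1\pi\int_0^{\pi/2}e^{-\alpha\lambda}d\vartheta,\qquad \lambda=\frac{x^2}{2\alpha\sin^2\vartheta}.$$
Hence $F_\nu(-x\sqrt s)=\pi^{-1}\int_0^{\pi/2}(1+s\lambda)^{-\alpha}d\vartheta$. With $r=\lambda/(1+\lambda)$, it follows that
$$\Phi_k(-x)=\frac1\pi\int_0^{\pi/2}(1-r)^\alpha\ell(r)\,d\vartheta. \tag{19}$$
The difference $\mathcal R(\lambda)=(1-r)^\alpha\ell(r)-e^{-\alpha\lambda}$ vanishes at $0$. By the recurrence in (18),
$$\begin{aligned}\mathcal R'+\alpha\mathcal R&=(1-r)^\alpha\{(1-r)^2\ell'(r)+\alpha r\ell(r)\}\\&=(1-r)^\alpha\{(\alpha+2q)l_{2q}r^{2q+1}-(2q+1)l_{2q+1}r^{2q}\}.\end{aligned}$$
So $|\mathcal R|$ is at most $\alpha^{-1}$ times the supremum of the absolute value of the last expression. Using $(1-r)^\alpha r^j\le j!/\alpha^j$ and $\Phi_k(x)+\Phi_k(-x)=1$, we obtain
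$$\|\Phi_k-\Phi\|\le\frac{(2q+1)!}{2\alpha^{2q+1}}\big(2|l_{2q}|+|l_{2q+1}|\big). \tag{20}$$

For $k=1$ we have $\mathcal R'+\alpha\mathcal R=\alpha r(1-r)^\alpha\le1/e$. Thus $\|\Phi_1-\Phi\|\le1/(e\nu)\le h/2$. Also $\|\Phi_1''\|\le E(Y/\alpha)\|\Phi''\|=\|\Phi''\|$. This settles the case $k=1$.

Let $k\ge2$, so that $N\ge5$. By (18), $\sum l_jr^j$ is majorized coefficientwise by $\exp\{\alpha r^2/(2(1-r)^2)\}$. For $2\le j\le2q+1$ this gives
$$|l_j|\le\sum_{1\le i\le j/2}\binom{j-1}{2i-1}\frac{(\alpha/2)^i}{i!}\le2^{j-2}\frac{(\alpha/2)^{\lfloor j/2\rfloor}}{\lfloor j/2\rfloor!}, \tag{21}$$
because $(\alpha/2)^i/i!$ is nondecreasing for $i\le\alpha/2$. The right side of (20) is therefore at most
$$\tfrac14(2/\alpha)^kk(k+1)\cdots(2k-1)\le\tfrac14(3k/\alpha)^k .$$
Since $1/\alpha\le5h/8$, the first assertion follows.

For the second, put $\Lambda(y)=\sum_{j\le2q}j!\,l_jL_j(y)/(\alpha)_j$. The generating function gives $E[L_j(Y)e^{-\lambda Y}]=(\alpha)_j(1-r)^\alpha r^j/j!$. In particular $E\Lambda(Y)=1$, and (19) and symmetry yield
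$$\Phi_k(x)=E\big[\Lambda(Y)\,\Phi(x\sqrt{Y/\alpha})\big]\qquad(x\in\mathbb R).$$
By orthogonality of the $L_j$ and (21),
$$E\Lambda(Y)^2=\sum_{j\le2q}\frac{j!\,l_j^2}{(\alpha)_j}\le1+\sum_{j=2}^{2q}4^{j-2}\le16^{q}.$$
Also $E(Y/\alpha)^{2k}\le(1+k/\alpha)^{2k}\le4^k$. Differentiate $2k$ times under the expectation and apply the Cauchy–Schwarz inequality. $\square$

Let $r_0=\{\max(p-2,0)\}^{1/2}$ and $\mathbf w^0=(\tau,r_0)'$. Let $\boldsymbol\zeta^0$ be the value of $\boldsymbol\zeta$ in (5) at $\mathbf w=\mathbf w^0$. Define
$$P_k=\sum_{i+j<2k}\frac{E[(\zeta_1-\zeta_1^0)^i(\zeta_2-\zeta_2^0)^j]}{i!\,j!}\;\mathcal L_k\Big[\frac{\partial^{i+j}\Psi}{\partial\gamma_1^i\,\partial\gamma_2^j}(\boldsymbol\zeta^0,\cdot)\Big].$$
The moments are given by Lemma 1, and all derivatives of $\Psi$ are elementary functions. Put
$$\eta=2|\varepsilon|+|c|,\qquad \bar h=\max(h,\eta^2).$$
For $Q$, (1) gives $\bar h=h$. For $W$, we have $|\varepsilon|\le\sqrt h$ and $|c|\le\sqrt h/2$, so $\bar h\le25h/4$.

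**Theorem 7.** *For all $g>0$, $1\le p\le N-2$, $\Delta>0$ and integers $1\le k\le(N+3)/4$,*
$$|e_g-P_k|\le\frac14(2kh)^k+\frac1\pi(2k\eta^2)^k\le(2k\bar h)^k .$$
*If $\bar h\le1/(2e)$, the choice $k=\lfloor1/(2e\bar h)\rfloor$ gives*
$$|e_g-P_k|\le\exp\{1-1/(2e\bar h)\}.$$

*Proof.* By (6) and Lemma 3,
$$|e_g-E\,\Phi_k(-\boldsymbol\zeta'\mathbf v)|\le\tfrac14(2kh)^k .$$
By (7), $E\,\Phi_k(-\boldsymbol\gamma'\mathbf v)=\mathcal L_k\Psi(\boldsymbol\gamma,\cdot)$. So $P_k$ is the expectation of the Taylor polynomial of degree $2k-1$ of $\Phi_k(-\boldsymbol\zeta'\mathbf v)$ at $\boldsymbol\zeta^0$. This includes $p=1$, where $\zeta_2=\zeta_2^0=0$. Since $|\mathbf v|\le1$,
$$|E\,\Phi_k(-\boldsymbol\zeta'\mathbf v)-P_k|\le\frac{\|\Phi_k^{(2k)}\|}{(2k)!}E|\boldsymbol\zeta-\boldsymbol\zeta^0|^{2k}. \tag{22}$$

We have $\big|\mathbf u-\mathbf w^0/|\mathbf w^0|\big|\le2|\mathbf w-\mathbf w^0|/|\mathbf w^0|$ and $|\mathbf w^0|\ge\tau$. Hence $|\boldsymbol\zeta-\boldsymbol\zeta^0|\le\eta|\mathbf w-\mathbf w^0|$. For $p\ge2$ and $j\ge1$, integration by parts against the density of $w_2$ gives
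$$(2j-1)E(w_2-r_0)^{2j-2}=E\big[(w_2-r_0)^{2j}(1+r_0/w_2)\big]\ge E(w_2-r_0)^{2j}.$$
Thus the even moments of $w_2-r_0$ are at most those of $N(0,1)$, which is trivially true for $p=1$ as well. By the binomial theorem,
$$E|\mathbf w-\mathbf w^0|^{2k}\le E(\chi^2_2)^k=2^kk! .$$
Fourier inversion gives $\|\Phi^{(2k)}\|\le2^{k-1}(k-1)!/\pi$. By Lemma 3, the right side of (22) is at most
$$\frac{8^k}4\cdot\frac{4^k}{2\pi k\binom{2k}k}\,\eta^{2k}\le\frac{8^k}{4\pi}\eta^{2k}\le\frac1\pi(2k\eta^2)^k ,$$
where we used $\binom{2k}k\ge4^k/(2k)$ and $(4/k)^k\le4$. This proves the first assertion.

The stated choice of $k$ satisfies $1\le k\le N/(8e)$, so it is admissible. It gives $(2k\bar h)^k\le e^{-k}\le\exp\{1-1/(2e\bar h)\}$. $\square$
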